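# Bounded Regret for the Max k-Armed Bandit Problem Across Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max $k$-armed bandit problem, $n$ runs are divided among $k$ randomized heuristics and only the best outcome counts. On a single instance, no algorithm can match the best heuristic without distributional assumptions. We ask what can be learned over a sequence of arbitrary instances, where the best fixed division of the runs may be far better than any one heuristic. We give a simple deterministic algorithm that makes at most $(1+\eta)n+3k+3$ runs per instance in expectation. Its *total* regret against every fixed division of $n$ runs is at most $(k-1)/\eta$, whatever the value of $n$ and the number of instances. For small $\eta$ and large $n$ this is optimal up to a constant factor. We also consider competitors that adapt within an instance. Bounded regret remains possible if the budget holds in expectation, but under a strict budget exponentially many instances can be needed.

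## 1 Introduction

Suppose that $k$ randomized heuristics are available for an optimization problem, and that there is time for $n$ runs. Deciding which heuristic gets each run is the max $k$-armed bandit problem [9]. Each heuristic is an arm, each run is a pull, and the reward is the largest payoff obtained.

The theory of this problem treats one instance at a time. In practice, the same heuristics are applied to one instance after another. We ask what can be carried from each instance to the next when nothing is assumed about the payoff distributions or about how the instances are related.

### 1.1 Motivations

Streeter and Smith [17] make two observations in the paper that introduces Threshold Ascent. First, a single instance can be hopeless, because the first informative payoff may be the very one we are looking for. Second, over a set of instances, round-robin sampling can beat every pure strategy (one that always pulls the same arm). It did so on their 169 scheduling instances. The following example combines the two effects.

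*Example 1.* There are 100 arms, and all but two always pay 0. On half the instances, the first of the two pays 1 with probability $10/n$ and the second pays 0. On the other half they trade places.

Splitting the pulls evenly between the two useful arms earns more than $0.99$ per instance. A pure strategy earns at most $0.5$. An algorithm that starts afresh on each instance earns at most $0.1$ if the useful arms are the two it pulls least while seeing only zeros. Thus we must learn across instances, and what we must learn is an allocation of pulls.

Formally, an *instance* is a list of $k\ge2$ distributions on $[0,1]$, with distribution functions $F_1,\dots,F_k$. Pulls are independent. An *allocation* of $n$ pulls is a real vector $u\ge0$ with $\sum_i u_i=n$. Its value is

$$f(u)=\int_0^1\Big(1-\prod_i F_i(t)^{u_i}\Big)\,dt ,$$

where $0^0=1$. For integer $u$, this is the expected maximum payoff when each arm $i$ is pulled $u_i$ times.

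A *learner* faces $I$ instances in turn and sees only the payoffs of its own pulls. On instance $j$ it earns the largest of these, $M_j$ (or 0 if it makes no pull). Each instance may be chosen with knowledge of what happened on the earlier ones. The learner's *regret* against $u$ is

$$\mathbb E\sum_{j=1}^I\big(f_j(u)-M_j\big),$$

where $f_j$ is the value function of instance $j$. The learner has *budget* $B$ if, for every history and every instance, its expected number of pulls on that instance is at most $B$. The budget is *strict* if the number of pulls never exceeds $B$.

### 1.2 Contributions

We prove three things.

1. A new algorithm, Replay the Winner, has budget $(1+\eta)n+3k+3$ and regret at most $(k-1)/\eta$ against every allocation of $n$ pulls. The budget can be made strict using $O(k\log I)$ spare pulls. With budget $n+3k+3$, the regret is at most $2\sqrt{(k-1)I/e}$, which is the order of regret in a classical bandit problem with $I$ rounds.
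2. Both rates are optimal up to constant factors when $n$ is large and $\eta$ is small. As a bound for all $k$ and $\eta$, the expression $(k-1)/\eta$ cannot be multiplied by any constant below 1.
3. With budget $(1+2\eta)n$, a learner can have regret at most $k\ln N/\eta^2$ against any $N$ adaptive algorithms, such as Threshold Ascent with different parameters. With a strict budget of $O(n)$, the regret can remain linear for $2^{\Omega(k)}$ instances even though $\ln N\le k$.

### 1.3 Related Work

Guarantees of matching the best arm on a single instance rest on assumptions about the tails [5, 7]. Nishihara et al. [13] show that without such assumptions, any policy may need $k$ times as many pulls as the best arm. Like them, we measure inefficiency in extra pulls.

Learning to share time among heuristics over a sequence of instances was studied by Gagliolo and Schmidhuber [11] and by Streeter and Golovin [16]. The latter obtain a fraction $1-1/e$ of the value of the best schedule, less a term that grows with both $n$ and $I$.

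The closest result we know is due to Pasteris et al. [15], for "sum-max" set functions. They draw $n$ arms independently from a learned distribution and use the concavity of the expected maximum, an idea we borrow. They obtain a fraction $1-1/e$ of the value of the best set, and their analysis also compares against the best distribution with no such factor. In our notation their additive term is $\sqrt{2n(k+n-1)I\ln k}$, which exceeds $I$ until $I$ is larger than $n^2$. Their learner sees only the maximum. Ours sees each payoff it receives, as in the max $k$-armed bandit problem, and uses this to remove the dependence on $n$.

Extra pulls are known to reduce regret against the best *single* arm pulled once, in some settings to a constant [6, 12, 14]. Our competitor makes $n$ pulls and may divide them in any way.

## 2 Barrier Shares

We begin with a procedure for a deterministic game, which §3 uses as a subroutine. In each round the player announces positive *shares* $q_1,\dots,q_k$ whose sum is at most $1+\eta$. An opponent who has seen the shares then names an arm $J$ and a *credit* $g\in[0,1]$. The player scores $g$ and arm $J$ scores $g/q_J$. The player wants no arm to get far ahead.

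> Procedure **BarrierShares**$(\eta)$:
>
> 1. Set $d_i\leftarrow k/\eta$ for every arm $i$.
> 2. In each round:
>
>    (a) Let $Z=\sum_l (d_l+1)^{-2}$ and announce
>    $$q_i=\frac1{d_i+1}+\frac{1}{(d_i+1)^2Z}.$$
>
>    (b) Receive $(J,g)$. Add $g$ to every $d_i$, then subtract $g/q_J$ from $d_J$.

### 2.1 Analysis

Lemma 1 shows that the potential $\Phi=\sum_i1/d_i$ never grows. Theorem 1 reads off the guarantee.

**Lemma 1.** *Initially and after every round, all $d_i$ are positive and $\Phi\le\eta$.*

*Proof.* Initially $\Phi=\eta$. Consider a round with $g=1$, and write $a_i=d_i+1$. Adding 1 to every $d_i$ lowers $\Phi$ by $\sum_i1/(d_ia_i)\ge Z$. Since $q_J>1/a_J$, the new value $a_J-1/q_J$ is positive. The subtraction raises $\Phi$ by

$$\frac1{a_J-1/q_J}-\frac1{a_J}=\frac1{a_J(q_Ja_J-1)}=Z .$$

So $\Phi$ does not increase. For $g<1$, the new vector lies on the segment between the old vector and the one produced by $g=1$. The claim follows because $\Phi$ is convex on the positive orthant. □

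**Theorem 1.** *The shares announced by BarrierShares$(\eta)$ sum to at most $1+\eta$. For every sequence of replies $(J_j,g_j)$ and every arm $i$,*

$$\sum_j g_j\left(\frac{\mathbf 1[J_j=i]}{q_{j,i}}-1\right)\le\frac{k-1}\eta ,$$

*where $q_{j,i}$ is the share of arm $i$ in round $j$.*

*Proof.* The shares sum to $1+\sum_i1/(d_i+1)\le1+\Phi$. The displayed sum equals $k/\eta-d_i$, and $d_i\ge1/\eta$ by Lemma 1. □

### 2.2 Discussion and Related Work

We claim no novelty for this section. Lemma 1 is the diagonal case of the upper barrier lemma of Batson, Spielman, and Srivastava [4], with a convexity step added to allow fractional credits. Allen-Zhu et al. [1] relate that barrier to regret minimization, and Audibert and Bubeck [2] use similar weights for the classical bandit problem.

Theorem 1 requires everything learned in a round to be reported as one arm and one number in $[0,1]$. We next show that the pulls made on an instance can be summarized in this form without bias.

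## 3 Replay the Winner

Our algorithm plays one round of the game per instance. It pulls each arm according to its share and finds the two largest payoffs. The second largest, $T$, is the threshold that Threshold Ascent [17] would set with $s=2$. The algorithm then pulls the winning arm again until that arm fails to exceed $T$.

> Procedure **ReplayTheWinner**$(n,\eta)$:
>
> 1. Start BarrierShares$(\eta)$.
> 2. On each instance:
>
>    (a) Obtain the shares $q$. Pull each arm $i$ exactly $x_i=\max\{3,\lceil nq_i\rceil\}$ times.
>
>    (b) Let $M\ge T$ be the two largest of these payoffs, and let $J$ be an arm that paid $M$. If $M=T$, report $(J,0)$ and go to the next instance.
>
>    (c) Otherwise pull arm $J$ until it pays at most $T$. For $t\ge T$, let $L(t)\in\{1,2,\dots\}$ be the index of the first of these *replays* that paid at most $t$.
>
>    (d) Report $(J,g)$, where $g=\displaystyle\int_T^M\frac{dt}{L(t)}$.

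Note that $0\le g\le M-T\le1$, and that $n$ need not be an integer.

The margin $M-T$ is what we would lose by deleting the winning pull. Tang et al. [18] use it as a leave-one-out gradient estimate for best-of-$n$ sampling. For a deterministic allocation, however, the margin estimates a backward difference of $f$, which overstates the derivative. This bias would recur on every instance. The factor $1/L(t)$ removes it exactly, in the spirit of inverse binomial sampling [10].

### 3.1 Analysis

Lemma 2 shows that few replays are needed. Lemma 3 bounds the regret on one instance in terms of the derivatives of $f$, and Lemma 4 shows that the credit estimates those derivatives. Theorem 2 combines them with Theorem 1.

In the three lemmas the instance and the integer vector $x$ are fixed. We call the pulls in step (a) *planned*.

**Lemma 2.** *If every $x_i\ge c\ge3$, then for each integer $m\ge0$ the probability of more than $m$ replays is at most $(m+1)\big/\binom{m+c}{c}$. In particular, the expected number of replays is at most 3.*

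*Proof.* For the analysis, break ties between payoffs using independent uniform tags. If there are more than $m$ replays, then the first $m$ of them beat the runner-up in the tagged order.

Fix an arm $i$ and condition on the planned pulls of the other arms. Measure tagged payoffs by their quantiles under arm $i$. Then arm $i$ is uniform on $[0,1]$, and the best pull of the other arms is some number $y$. Let $W$ be the maximum of $y$ and $x_i-1$ independent uniforms. The probability that arm $i$ wins and that $m$ further pulls of it beat the runner-up is

$$\begin{aligned}
x_i\,\mathbb E\big[(1-W)^{m+1}\big]&=x_i(m+1)\int_y^1w^{x_i-1}(1-w)^m\,dw\\
&=(m+1)\,\mathbb E\big[(1-V)^m\,\mathbf 1[V>y]\big],
\end{aligned}$$

where $V$ is the maximum of $x_i$ independent uniforms. One factor in the last expectation is nonincreasing in $V$ and the other is nondecreasing. So that expectation is at most

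$$\mathbb E\big[(1-V)^m\big]\,\mathbb P[V>y]=\binom{m+x_i}{x_i}^{-1}\mathbb P[V>y]\le\binom{m+c}{c}^{-1}\mathbb P[V>y].$$

Here $\mathbb P[V>y]$ is the conditional probability that arm $i$ wins. Removing the conditioning and summing over $i$ proves the first claim. For $c=3$ the bound is $6/((m+2)(m+3))$, whose sum over $m\ge0$ is 3. □

Define

$$P(t)=\prod_lF_l(t)^{x_l},\qquad D_i=\int_0^1P(t)\ln\frac1{F_i(t)}\,dt ,$$

where the integrand is 0 if $P(t)=0$. Each $D_i$ is finite and nonnegative.

**Lemma 3.** *For every real vector $u\ge0$, $\;f(u)-f(x)\le\sum_i(u_i-x_i)D_i$.*

*Proof.* The left side is the integral of $P(t)-\prod_iF_i(t)^{u_i}$. Where $P(t)=0$, this integrand is at most 0. Elsewhere it equals $P(t)(1-e^{-z})\le P(t)z$, where $z=\sum_i(u_i-x_i)\ln(1/F_i(t))$. □

**Lemma 4.** *For every arm $i$, $\;\mathbb E\big[g\,\mathbf 1[J=i]\big]=x_iD_i$.*

*Proof.* Fix $t$ and write $F=F_i(t)$. The event $\{T\le t<M,\ J=i\}$ occurs when exactly one planned pull pays more than $t$, and that pull is of arm $i$. Its probability is

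$$x_i(1-F)F^{x_i-1}\prod_{l\ne i}F_l(t)^{x_l}. \tag{1}$$

If $F\in\{0,1\}$, then (1) vanishes, and so does the integrand of $D_i$. Otherwise, conditioned on the event, $L(t)$ is geometric with success probability $F$. Hence the conditional expectation of $1/L(t)$ is

$$\sum_{\ell\ge1}\frac{F(1-F)^{\ell-1}}{\ell}=\frac F{1-F}\ln\frac1F. \tag{2}$$

The product of (1) and (2) is $x_iP(t)\ln(1/F)$. Integrating over $t$ completes the proof. □

**Theorem 2.** *For all $n,\eta>0$, ReplayTheWinner$(n,\eta)$ has budget $(1+\eta)n+3k+3$. On any sequence of instances, its regret against every allocation of $n$ pulls is at most $(k-1)/\eta$.*

*Proof.* Since $x_i\le nq_i+3$, the budget follows from Theorem 1 and Lemma 2.

Condition on the history before instance $j$ and on the instance itself. The learner's expected earnings are at least $f_j(x)$. By Lemma 4 and $x_i\ge nq_i$,

$$\mathbb E[g]=\sum_ix_iD_i,\qquad \mathbb E\left[\frac{g\,\mathbf 1[J=i]}{q_i}\right]\ge nD_i .$$

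Let $u$ be an allocation of $n$ pulls. Lemma 3 now gives

$$f_j(u)-f_j(x)\le\sum_i\frac{u_i}n\,\mathbb E\left[g\left(\frac{\mathbf 1[J=i]}{q_i}-1\right)\right]. \tag{3}$$

Take expectations and sum over $j$. By Theorem 1 the sum belonging to each $i$ is at most $(k-1)/\eta$, and the weights $u_i/n$ sum to 1. □

The next two corollaries tighten the budget in different ways.

**Corollary 1.** *Let $m=\max\{3,\lceil\log_2I\rceil\}$. There is a deterministic learner with strict budget $(1+\eta)n+(k+1)m$ and regret at most $(k-1)/\eta+1$ against every allocation of $n$ pulls.*

*Proof.* Use $x_i=\max\{m,\lceil nq_i\rceil\}$ and make at most $m$ replays. Report the credit $g'$ obtained by replacing $L(t)$ with $\min\{L(t),m+1\}$, which these replays determine.

Let $g$ be the credit that unlimited replays would have produced. Then $g\le g'\le1$. The two differ by at most $1/(m+1)$, and only when more than $m$ replays are needed. By Lemma 2, $\mathbb E[g'-g]\le\binom{2m}m^{-1}\le1/I$. So (3) holds with $g'$ in place of $g$ once $1/I$ is added to its right side. □

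**Corollary 2.** *ReplayTheWinner$(n/(1+\eta),\eta)$ has budget $n+3k+3$. Its regret against an allocation $u$ of $n$ pulls is at most*

$$\frac{k-1}\eta+\eta\min\Big\{G,\frac Ie\Big\},\qquad\text{where } G=\mathbb E\sum_jf_j(u).$$

*For $\eta=\sqrt{e(k-1)/I}$ this is at most $2\sqrt{(k-1)I/e}$.*

*Proof.* Apply Theorem 2 to $u'=u/(1+\eta)$. For a given $t$, write $\prod_iF_i(t)^{u'_i}=e^{-z}$. The integrand of $f(u)-f(u')$ is 0 if $z=\infty$. Otherwise it is

$$e^{-z}-e^{-(1+\eta)z}\le\eta ze^{-z}\le\eta\min\{1-e^{-z},\,1/e\}.$$

Hence $f(u)-f(u')\le\eta\min\{f(u),1/e\}$. □

### 3.2 Discussion

**Small Payoffs.** If $\eta$ is tuned to $G$, Corollary 2 gives regret $2\sqrt{(k-1)G}$. This has the form of the bound for Chernoff Interval Estimation in [17], with instances in place of pulls and no logarithmic factor.

**The Spare Pulls.** When payoffs are deterministic and binary, finding the best integer allocation is the maximum coverage problem. This is the obstacle behind the factor $1-1/e$ in earlier work. The $3k+3$ spare pulls avoid it by letting us round every share up. Our results are therefore aimed at $n\gg k$. In the experiments of [17], where $k=5$ and $n=10{,}000$, there would be 18 spare pulls.

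## 4 Lower Bounds

Both bounds in this section use only binary payoffs and pure competitors, and they allow the learner to adapt within an instance. The proof of the first follows the method of Auer et al. [3].

**Theorem 3.** *Consider any learner with budget $B=(1+\eta)n$, where $\eta\ge0$.*

*(a) If $I\ge k$ and $\eta\le\frac1{40}\sqrt{k/I}$, then on some sequence of $I$ identical instances its regret against a pure strategy is at least $\sqrt{kI}/70$.*

*(b) For every $\varepsilon>0$, on some adaptively chosen sequence its regret against a pure strategy is at least $k/(1+\eta)-1-\varepsilon$.*

*Proof.* (a) Let $a=\frac15\sqrt{k/I}$, so that $a\le\frac15$ and $\eta\le a/8$. Under $\mathbb P_0$, every arm pays 0 with probability $e^{-1/n}$ and pays 1 otherwise. Under $\mathbb P_i$, arm $i$ instead pays 0 with probability $e^{-(1+a)/n}$.

Given the history before instance $j$, let $B\rho_{ij}$ be the expected number of pulls of arm $i$ that the learner would make if that instance paid only zeros. Then $\sum_i\rho_{ij}\le1$. By Jensen's inequality, under $\mathbb P_i$ the learner earns 0 on instance $j$ with conditional probability at least

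$$\exp\big(-(1+\eta)(1+a\rho_{ij})\big).$$

The pure strategy $i$ earns 0 with probability $e^{-1-a}$.

A payoff can be viewed as the indicator that a Poisson variable is positive. So each pull of arm $i$ contributes at most $(a-\ln(1+a))/n\le a^2/(2n)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. These $k$ divergences therefore sum to at most $(1+\eta)Ia^2/2$. Let $\bar\rho$ be the average of $\mathbb E_i[\rho_{ij}]$ over $i$ and $j$. By Pinsker's inequality,

$$\bar\rho\le\frac1k+\sqrt{\frac{(1+\eta)Ia^2}{4k}}\le\frac12+\frac{\sqrt{1+\eta}}{10}.$$

Since $\eta\le\frac1{40}$, we have $(1+\eta)\bar\rho\le\frac58$, and so $(1+\eta)(1+a\bar\rho)\le1+\frac34a$. Using Jensen's inequality again, the regret averaged over $i$ is at least

$$I\big(e^{-1-3a/4}-e^{-1-a}\big)\ge\frac{Ia}4\,e^{-6/5}\ge\frac{\sqrt{kI}}{70}.$$

(b) Let arm $i$ pay 1 with probability $p$, and let all other payoffs be 0. Repeat this instance until the learner has seen a 1. From then on, use instances that pay only zeros. The learner earns at most 1 in total.

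While it sees only zeros, the learner behaves in the same way for every $i$. By Jensen's inequality, the probability that it has seen no 1 after $j$ instances, averaged over $i$, is at least $(1-p)^{jB/k}$. So on average the pure strategy $i$ earns at least

$$\big(1-(1-p)^n\big)\sum_{j=0}^{I-1}(1-p)^{jB/k}.$$

As $I\to\infty$ and then $p\to0$, this tends to $nk/B=k/(1+\eta)$. □

For $0<\eta\le\frac1{40}$, taking $I=\lfloor k/(40\eta)^2\rfloor$ in part (a) gives regret at least $k/(3500\eta)$. Allowing for the spare pulls, we obtain three consequences.

- Theorem 2 is optimal up to a constant factor when $\eta\le\frac1{80}$ and $n\ge(3k+3)/\eta$.
- The $\sqrt{kI}$ bound of Corollary 2 is optimal up to a constant factor when $I\ge k$ and $n\ge180\sqrt{kI}$.
- By part (b), Theorem 2 is optimal up to a factor $1+o(1)$ when $n\ge k$, $\eta\to\infty$, and $\eta=o(k)$.

## 5 Adaptive Competitors

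Six of the eight strategies compared in [17] are allocations. The other two, Threshold Ascent and QD-BEACON, adapt within an instance. We now consider a competitor $A$ that is an arbitrary algorithm, restarted on each instance and making at most $n$ pulls. Regret is defined as before, with the expected maximum payoff of $A$ in place of $f_j(u)$.

With binary payoffs nothing changes. Until $A$ sees a 1 it follows a fixed, possibly random, sequence of arms, so Theorem 2 already applies to every $A$. With general payoffs, the answer depends on whether the budget is strict.

### 5.1 Budgets in Expectation

The following learner occasionally stores $n$ runs of every heuristic and evaluates all its competitors on them. It combines label-efficient prediction [8] with the idea that a second probe pays for the variance of exponential weights [6].

**Theorem 4.** *Given $N$ competitors and $0<\eta\le\frac12$, there is a learner with budget $(1+2\eta)n$ whose regret against each of them is at most $k\ln N/\eta^2$.*

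*Proof.* Keep a distribution $w$ over the competitors, initially uniform. On each instance do one of three things.

1. With probability $\eta/k$, pull every arm $n$ times. Simulate each competitor $A$ on the stored payoffs, obtaining a maximum $Y_A$. Multiply $w_A$ by $e^{\eta Y_A}$ and normalize.
2. With probability $\eta$, draw two competitors independently from $w$ and run each with fresh pulls.
3. Otherwise, draw one competitor from $w$ and run it.

The expected number of pulls is at most $(1+2\eta)n$.

Condition on the history and the instance. Let $Y$ and $Y'$ be independent outcomes of option 3, with mean $\bar\mu$ and variance $v$. Option 2 earns

$$\mathbb E\max\{Y,Y'\}=\bar\mu+\tfrac12\mathbb E|Y-Y'|\ge\bar\mu+v .$$

Option 1 earns at least $\bar\mu$ in expectation. So the learner's expected earnings are at least $\bar\mu+\eta v$.

In option 1, put $\bar Y=\sum_Aw_AY_A$ and $Q=\sum_Aw_A(Y_A-\bar Y)^2$. Then $\mathbb E[Q]\le v$. Because $e^z\le1+z+z^2$ for $|z|\le1$, the update changes $\ln w_A$ by at least $\eta(Y_A-\bar Y)-\eta^2Q$. The total change in $\ln w_A$ is at most $\ln N$. Writing $\mu_{j,A}$ for the expected maximum of $A$ on instance $j$, we get

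$$\frac{\eta^2}k\,\mathbb E\sum_j\big(\mu_{j,A}-\bar\mu_j-\eta v_j\big)\le\ln N .$$

The regret is at most the expectation on the left. □

### 5.2 Strict Budgets

Against allocations, Corollary 1 made the budget strict at almost no cost. Against adaptive competitors this cannot be done.

**Theorem 5.** *Let $b\ge1$ be an integer, suppose $r=\lfloor k/(81b)\rfloor\ge2$, and let $n\ge k$ be even. There is a family of at most $2^k$ competitors with the following property. For every $I\le2^{r-2}$, every learner with strict budget $bn$ has regret at least $I/4$ against one of them, on some sequence fixed in advance.*

*Proof.* Call $48b$ of the arms *prize arms*, and call the other $h\ge33br$ arms *hint arms*. Choose a set $S$ of $r$ hint arms uniformly at random, once for the whole sequence. Generate each instance independently as follows.

- For each hint arm $i$, draw $z_i$ independently and uniformly from $\{1,\dots,48b\}$. The arm pays $z_i/(384b)\le\frac18$ with probability $p=16r/n$, and pays 0 otherwise.
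- The prize arm numbered $\sum_{i\in S}z_i \bmod 48b$ is *live*. It pays 1 with probability $6/n$. All other payoffs of prize arms are 0.

The competitor $A_S$ pulls each arm of $S$ until it pays something, giving up after $n/2$ pulls in all. If it succeeds, it pulls the live arm $n/2$ times. Reading all of $S$ takes $r/p=n/16$ pulls in expectation. By Markov's inequality, $A_S$ earns at least $\frac78(1-e^{-3})\ge\frac34$ per instance.

Now consider a *null* model, in which the live arm of each instance is uniform and independent of everything else. There the learner obtains a 1 on a given instance with probability at most $bn\cdot\frac6n\cdot\frac1{48b}=\frac18$. Its expected total earnings are thus at most $I/4$.

Say that a hint arm is *revealed* on an instance if it pays the learner something. Let $E$ be the event that all of $S$ is revealed on some instance. The number of arms revealed on one instance is dominated by a binomial variable with parameters $bn$ and $p$. In the null model $S$ is independent of the learner's run, so

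$$\mathbb P[E]\le I\,\frac{\binom{bn}rp^r}{\binom hr}\le I\left(\frac{16br}{h-r}\right)^r\le I\,2^{-r}\le\frac14 .$$

The likelihood of the observations on an instance depends only on the revealed $z_i$ and the identity of the live arm. If some arm of $S$ is not revealed, these are independent and uniform in both models. Hence the two joint laws of $S$ and the learner's run agree outside $E$, and their total variation distance is at most $\frac14$.

In the true model the learner therefore earns at most $I/2$ in expectation, while $A_S$ earns at least $3I/4$. Some fixed choice of $S$ and of the instances achieves a difference of at least $I/4$. □

## 6 Conclusions

Although one max $k$-armed bandit instance can be hopeless, the best allocation for a sequence of instances can be learned with no distributional assumptions. Given a fraction $\eta$ of extra pulls and $O(k)$ spare ones, the total cost of learning is at most $(k-1)/\eta$, and for large $n$ this order cannot be improved. The learner needs to record only which arm won each instance and a discounted margin of victory. We have not determined the best constant for small $\eta$, or whether the bound of Theorem 4 is tight, and we have not evaluated the algorithm experimentally.
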